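# Non-reciprocal wiring shapes the avalanche exponent of homeostatic branching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under weak input, homeostatic plasticity drives a branching network towards criticality, where avalanche sizes are expected to follow a power law with exponent $\tau=3/2$. However, synaptic scaling controls only how much activity each part of a network receives, not how much it causes. We ask which exponents it can produce. We work in the branching approximation (no coalescence), at the fixed point of slow homeostasis and for vanishing input, on infinite, strongly connected $d$-dimensional networks with stationary ergodic wiring of finite range. We prove that the possible exponents are exactly $3/2\le\tau\le 2-1/(d+2)$. Each is attained by nearest-neighbor couplings that take two arbitrarily close values. The mean-field tail keeps a nonzero amplitude if and only if the random walk that traces the ancestors of a spike has a square-integrable invariant density. For chains with i.i.d., uniformly elliptic couplings we determine the tail up to constants. There, the exponent varies non-monotonically between $3/2$ and $5/3$, and unbiased disorder causes a logarithmic correction.

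## I. Introduction

Neural cultures produce cascades of spikes with a broad distribution of sizes. Some recordings agree with the law $P(s)\sim s^{-3/2}$ of a critical branching process [1], while others give larger exponents [2]. Zierenberg, Wilting and Priesemann [3] explained how a network can approach criticality without fine tuning. If each neuron slowly scales its incoming synapses to reach a target rate $r^*$ under input $h$, the branching parameter becomes $m=1-h/r^*$. They found this relation on all the topologies they simulated, and used the $3/2$ law as the signature of near-critical dynamics. This raises a question: since homeostasis erases the wiring from $m$, does it also erase the wiring from the avalanches?

Existing theory suggests that it does. Larremore et al. [4] derived the exponent $3/2$ for arbitrary finite critical networks with a well-separated leading eigenvalue. Classical limit laws also persist when a frozen environment modulates critical branching but leaves the motion homogeneous [5, 6]. Other exponents have been attributed to additional ingredients, such as hubs [7], rare active regions [8], merging avalanches [9] or fluctuations below an upper critical dimension [10]. Closer to our mechanism, sandpile simulations showed that a local imbalance between inflow and outflow can change the universality class [11].

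In this study, we show that the direction of the connections is enough. Homeostasis turns the incoming couplings into the transition probabilities of a random walk, and avalanches are governed by the places where this walk accumulates. We draw on the theory of random walks in random environments, in particular on traps, localization and invariant densities [12–15].

Our results concern the branching approximation at the homeostatic fixed point, on the infinite finite-range networks defined below. (1) We give a necessary and sufficient condition for the mean-field tail, with its exact amplitude and without assuming a spectral gap. (2) We determine the set of possible exponents in every dimension; in the plane it is $[3/2,7/4]$. (3) We solve i.i.d. uniformly elliptic chains, including logarithmic corrections. (4) We show that the wiring can change the power with which input suppresses large avalanches.

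## II. Model

### A. Branching network

Each site $x$ represents a patch of many neurons, and $w_{yx}\ge0$ is the fixed coupling from $y$ to $x$. A spike at $y$ triggers at each $x$ an independent Poisson number of spikes in the next time step, with mean $w_{yx}\alpha_x$. Here $\alpha_x$ is the homeostatic scaling factor. Each site also receives Poisson input at rate $h\in(0,r^*)$. This is the branching approximation of Ref. [3], resolved in space. It describes large, sparsely firing patches, in which two spikes rarely activate the same neuron.

We define the total incoming coupling and a stochastic matrix,
$$k_x=\sum_y w_{yx},\qquad Q(x,y)=w_{yx}/k_x .$$
A *wiring* is a random family $(w_{yx})$ on $\mathbb Z^d$ that is stationary and ergodic under translations, is almost surely strongly connected, and vanishes for $|x-y|_\infty>R$ with a fixed $R$. The symbols $\mathbb P$ and $\mathbb E$ include the average over the wiring, which equals the average over sites.

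### B. Homeostatic plasticity

The stationary rates solve $r_x=h+\alpha_x\sum_yw_{yx}r_y$. For slow homeostasis we use the averaged form of the local rule of Ref. [3], in rescaled time:
$$\dot\alpha_x=r^*-r_x(\alpha).\tag{1}$$
All rates equal $r^*$ exactly when
$$\alpha_x=m/k_x,\qquad m=1-h/r^*.\tag{2}$$

**Proposition 1.** *On every finite strongly connected network, the solution of (1) converges to (2) from any positive subcritical initial condition.*

The proof is in Appendix A. On infinite networks we take (2) as the state of the network. A spike at $y$ then has on average $mQ(x,y)$ children at $x$. Conversely, a spike at $x$ has its parent at $y$ with probability $mQ(x,y)$. We therefore call the Markov chain with kernel $Q$ the *ancestral walk*.

### C. Avalanches

The avalanche size $S_x$ counts one spike at $x$ and all its descendants, and $S=S_0$. As $h\to0$, the tail $\mathbb P(S>s)$ increases to its value at $m=1$, which we denote by $F(s)$. A wiring *has exponent* $\tau$ if $F(s)=s^{1-\tau+o(1)}$.

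We set $m=1$ except in Sec. III E and Appendix A. Positive constants $c,C$ may depend on the law of the wiring, and $\asymp$ denotes equality up to such constants.

## III. Results

### A. Mean-field bound

For $0<\lambda\le1$ let $u_x=1-\mathbb E[e^{-\lambda S_x}\mid w]$ and $U(\lambda)=\mathbb Eu_0$. Write $(uQ)_y=\sum_xu_xQ(x,y)$. Conditioning on the first generation gives $1-u=\exp(-\lambda-uQ)$, that is,
$$u-uQ=\lambda-\psi(u),\qquad \psi(u)=-\ln(1-u)-u.\tag{3}$$
Since $uQ\le(2R+1)^d$, the field $u$ is bounded away from $1$. Hence $u^2/2\le\psi(u)\le u^2/2+Cu^3$. Equation (3) describes a density of ancestral walkers that are injected uniformly and annihilate in pairs.

For any integrable stationary field $v$, translation invariance gives $\mathbb E(vQ)_0=\sum_x\mathbb E[v_0Q(0,-x)]=\mathbb Ev_0$. Averaging (3) thus yields a sum rule that holds for every wiring:
$$\mathbb E\psi(u_0)=\lambda,\qquad\text{hence}\qquad \mathbb Eu_0^2\le2\lambda,\quad U(\lambda)\le\sqrt{2\lambda}.\tag{4}$$
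Homeostasis essentially fixes the second moment of $u$, whereas the avalanche distribution is encoded in the first. If walkers accumulate on a sparse set, the first moment drops and the tail becomes steeper.

To pass from $U$ to $F$, note that $sU(1/s)\asymp\mathbb E\min(S,s)$ and $1-e^{-\lambda S}\le\mathbf 1_{S>s}+\lambda\min(S,s)$. Therefore
$$U(\lambda)-C\lambda s\,U(1/s)\le F(s)\le C\,U(1/s).\tag{5}$$
Let $0<\theta<1$. Taking $\lambda=\delta/s$ with small $\delta$ shows that $U\asymp\lambda^\theta|\ln\lambda|^b$ implies $F\asymp s^{-\theta}(\ln s)^b$. Taking $\lambda=s^{-1-\delta}$ shows that $U=\lambda^{\theta+o(1)}$ implies $\tau=1+\theta$.

### B. Mean-field regime

An *invariant density* is a stationary field $f\ge0$, determined by the wiring, with $fQ=f$ and $\mathbb Ef_0=1$. There is at most one.

**Theorem 1.** *For every wiring,*
$$\lim_{s\to\infty}\sqrt{s}\,F(s)=a\sqrt{2/\pi},$$
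*where $a=(\mathbb Ef_0^2)^{-1/2}$ if a square-integrable invariant density exists, and $a=0$ otherwise.*

The proof is in Appendix B. On a finite network $f$ is a Perron vector, and the amplitude agrees with the expansion in Ref. [4]. The theorem determines exactly when this law survives in an infinite network.

For example, suppose that the total outgoing coupling of each site equals its incoming coupling $k_x$, as it does for reciprocal wiring. Then $kQ=k$. If $\mathbb Ek_0^2<\infty$, the $3/2$ law holds with $a=\mathbb Ek_0/(\mathbb Ek_0^2)^{1/2}$.

As a non-reciprocal example, take independent nearest-neighbor couplings with a Gamma distribution of shape $\gamma$. The rows of $Q$ are then independent Dirichlet vectors. For $d\ge3$ and $(4d-2)\gamma>1$, Sabot [16, Theorem 1] proved that $f$ exists and has finite moments of all orders $p<(4d-2)\gamma$. The $3/2$ law therefore holds when $d\geq3$ and $(4d-2)\gamma>2$.

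### C. Anomalous regime

How far the tail can depart from mean field is limited by the dimension.

**Theorem 2.** *Every wiring on $\mathbb Z^d$ satisfies $c\,s^{1/(d+2)}\le\mathbb E\min(S,s)\le C s^{1/2}$ for $s\ge1$. In particular, if it has an exponent, then*
$$\frac32\le\tau\le2-\frac1{d+2}.\tag{6}$$
*Conversely, for every $\beta>1$, each $\tau$ in this closed interval is the exponent of a nearest-neighbor wiring whose couplings take two positive values with ratio $\beta$.*

The upper limit arises because walkers need time to gather. The following lemma makes this precise.

**Lemma 1.** *Let $t,L\ge1$ be integers. Suppose that the ancestral walk stays within distance $L$ of its starting point for $t$ steps with averaged probability at least $1/2$. Then $U(\lambda)\ge c\lambda t$ whenever $\lambda t^2L^d\le1$.*

*Proof.* Let $B=[-2L,2L]^d$. Given the wiring, let $N$ be the sum over $x\in[-L,L]^d$ of the probability that the walk from $x$ stays within distance $L$ for $t$ steps. Then $N\le(3L)^d$ and $\mathbb EN\ge L^d/2$.

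If $u\le1/t$ throughout $B$, then (3) gives $u\ge e^{-C/t}(\lambda+uQ)$ on $B$. Iterating $t$ times and summing yields $\sum_Bu\ge e^{-C}\lambda tN$. Otherwise, $\sum_Bu>1/t\ge\lambda tL^d\ge3^{-d}\lambda tN$. Taking expectations proves the lemma. ∎

The hypothesis always holds with $L=Rt$. Choosing $t\asymp\lambda^{-1/(d+2)}$ gives $U(\lambda)\ge c\lambda^{(d+1)/(d+2)}$. Together with (4), this proves the bounds in Theorem 2. Appendix D constructs the wirings that attain them.

### D. Random chains

Anomalous exponents do not require a designed network. Let $d=R=1$ and put
$$p_x=Q(x,x+1),\qquad q_x=Q(x,x-1),\qquad \rho_x=q_x/p_x=w_{x-1,x}/w_{x+1,x}.$$
Assume that the triples $(w_{x-1,x},w_{xx},w_{x+1,x})$ are i.i.d., that $p_x,q_x\ge c>0$ (uniform ellipticity), and that $\rho_0$ is not almost surely $1$. By reflection we may assume $\mathbb E\ln\rho_0\le0$.

In the unbiased case $\mathbb E\ln\rho_0=0$, set $\kappa=0$. Otherwise let $\kappa$ be the positive root of $\mathbb E\rho_0^\kappa=1$, as in Ref. [12], with $\kappa=\infty$ if there is none.

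**Theorem 3.** *For such a chain, as $s\to\infty$,*
$$F(s)\asymp\begin{cases}
s^{-1/2}/\ln s,&\kappa=0,\\
s^{-(1+\kappa)/(2+\kappa)},&0<\kappa<1,\\
s^{-2/3}\ln s,&\kappa=1,\\
s^{-2/(2+\kappa)},&1<\kappa<2,\\
(s\ln s)^{-1/2},&\kappa=2,\\
s^{-1/2},&\kappa>2.
\end{cases}$$

The proof is in Appendices E and F. With increasing $\kappa$, the exponent rises from $3/2$ to $5/3$ and falls back to $3/2$. Independent disorder thus fills the whole interval (6) for $d=1$.

The disorder may be arbitrarily weak. If $\rho_0=\beta$ with probability $\varrho<1/2$ and $\rho_0=1/\beta$ otherwise, then $\kappa=\ln[(1-\varrho)/\varrho]/\ln\beta$. For any fixed $\beta>1$, this takes every positive value.

### E. Dependence on the input

For $h>0$, let $s_c=\mathbb ES^2/\mathbb ES$. This is the mean size of the avalanche to which a typical spike belongs.

**Proposition 2.** *For every wiring, $\mathbb ES=r^*/h$ and*
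$$(r^*/h)^2\le s_c\le C\,(r^*/h)^{d+2}.$$
*If the wiring has exponent $\tau$, then $s_c\ge(r^*/h)^{1/(2-\tau)+o(1)}$ as $h\to0$. In particular, $s_c=(r^*/h)^{d+2+o(1)}$ at the upper end of (6).*

*Proof.* Given the wiring, the mean size is $g=\sum_{n\ge0}m^n\mathbf 1Q^n$. Hence $\mathbb Eg_0=1/(1-m)$ and $g\le\sum_nm^n(2Rn+1)^d\le C(1-m)^{-d-1}$. Iterating the variance formula for compound Poisson sums shows that the conditional second moment is $\sum_nm^n(g^2)Q^n$. Thus $s_c=\mathbb Eg_0^2$, and both bounds follow.

By monotonicity in $m$, we have $U(\lambda)\ge\lambda\mathbb ES-\lambda^2\mathbb ES^2/2$. At $\lambda=1/s_c$ this gives $s_cU(1/s_c)\ge r^*/(2h)$. The left side is $s_c^{2-\tau+o(1)}$. ∎

## IV. Discussion

At a given input, all the networks considered here have the same firing rate at every site, the same average branching parameter and the same mean avalanche size. Nevertheless, their exponents fill an interval. Homeostasis equalizes the rates, but the distant ancestors of the spikes can still be concentrated on a vanishing fraction of sites. An exponent above $3/2$ is therefore compatible with linear branching dynamics and perfectly functioning homeostasis.

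The result also bears on the proposal to suppress bursts in cultures by weak, long-term stimulation [3]. For homogeneous wiring, $s_c$ scales as $h^{-2}$, whereas for planar wiring it can scale as $h^{-4+o(1)}$. The input needed to keep avalanches below a given size thus depends on the wiring. Cultures grown on lines, which show localized burst initiation zones [17], would be a natural test of Theorem 3.

The theorems are asymptotic and concern causal avalanches. They do not cover coalescence, the bursts caused by a finite homeostatic timescale, or avalanches defined by time binning. We also leave open the tail for the spatially clustered planar topology of Ref. [3]. For strongly connected finite-range versions of it, Theorem 1 reduces the validity of the mean-field law to a question about the ancestral walk.

## Appendix A: Convergence of homeostasis

Set $r^*=1$, $m_x=\alpha_xk_x$, $(Qr)_x=\sum_yQ(x,y)r_y$ and $\eta_x=m_x(Qr)_x/m$. Then $r=1-m+m\eta$ and $\dot m_x=mk_x(1-\eta_x)$. With $\pi$ the stationary distribution of $Q$, define the relative entropy
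$$\mathcal V=\sum_x\frac{\pi_x}{k_x}\Big(m_x\ln\frac{m_x}m-m_x+m\Big).$$
We have $\eta\ln(\eta/Qr)\ge\eta-Qr$, and concavity gives $\ln Qr\ge mQ\ln\eta$. Using $\pi Q=\pi$, we obtain
$$\dot{\mathcal V}=-m\sum_x\pi_x(\eta_x-1)\ln\frac{\eta_x}{(Qr)_x}\le-m(1-m)\sum_x\pi_x(\eta_x-1-\ln\eta_x).$$

Suppose that the solution leaves the positive subcritical region at a finite time $T$. The inequality shows that $\eta$ is integrable on $[0,T)$. Each $m_x$ therefore has a limit, which is positive because $\dot m_x\ge-k_xm_x(Qr)_x$. The limiting matrix $(m_xQ(x,y))$ is thus irreducible with spectral radius $1$, and Fatou's lemma applied to the Neumann series gives $r_x\to\infty$ for all $x$. But then all $m_x$ decrease near $T$, so the spectral radius cannot rise to $1$.

The solution is therefore global. Along a sequence of times $\eta\to1$, so $m_x\to m$ and $\mathcal V\to0$. Since $\mathcal V$ is monotone, Proposition 1 follows. ∎

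## Appendix B: Amplitude of the mean-field tail

We identify stationary fields with their values at the origin. First we recall the standard uniqueness argument. By connectivity and ergodicity, a nonnegative invariant field is almost surely zero or almost surely positive. If $f$ is an invariant density and $v$ is integrable and invariant, then $\phi=(v-bf)^+$ satisfies $\phi\le\phi Q$ for every real $b$. Both sides have the same mean, so $\phi$ is invariant. The dichotomy then forces $v/f$ to be constant.

Now let $v=u/\sqrt{2\lambda}$ and $\lambda\to0$. By (3) and (4),
$$\mathbb Ev^2\le1,\qquad\mathbb E|v-vQ|\le\sqrt{2\lambda}.$$
The map $v\mapsto vQ$ is bounded on $L^2$, so every weak limit point of $v$ is nonnegative, invariant and square-integrable. If no square-integrable invariant density exists, then $\mathbb Ev\to0$, and (5) gives the claim.

Suppose next that $f\in L^2$, and put $\xi=v/f$. We use truncations in the manner of Kato's inequality. The field $\phi_b=(v-bf)^+$ satisfies $\phi_b\le\phi_bQ+|v-vQ|$. Comparing means gives $\mathbb E|\phi_b-\phi_bQ|\le2\sqrt{2\lambda}$, so its weak limit points are constant multiples of $f$. Moreover,
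$$\mathbb E[\mathbf 1_{\xi>b}(v-vQ)]=\mathbb E\phi_b-\mathbb E[\mathbf 1_{\xi>b}\,((v-bf)Q)]\ge\mathbb E\phi_b-\mathbb E(\phi_bQ)=0 .$$
Let $\chi=-1+\int_{a-1}^{a+1}\mathbf 1_{\xi>b}\,db$, which is $\xi-a$ clipped to $[-1,1]$. Integrating the last inequality and using (3), we find
$$\mathbb E[\chi\,(\psi(u)/\lambda-1)]\le0.\tag{B1}$$

Since $f\chi=\phi_{a-1}-\phi_{a+1}-f$, every weak-* limit point of $\chi$ in $L^\infty$ is constant. As $\mathbb E(1-a^2f^2)=0$, it follows that $\mathbb E[\chi(1-a^2f^2)]\to0$.

Furthermore, $0\le\psi(u)/\lambda-v^2\le Cuv^2$, and $\chi<0$ only where $v<af$. Hence $\chi\,(\psi(u)/\lambda-v^2)\ge-Cuf^2$, and $\mathbb E[uf^2]\to0$ by dominated convergence. Inserting both facts into (B1) yields
$$\limsup_{\lambda\to0}\mathbb E[\chi\,(v^2-a^2f^2)]\le0 .$$
The integrand is at least $af^2\chi^2$, so $v\to af$ in probability. Because $v$ is bounded in $L^2$, we conclude that $U(\lambda)\sim a\sqrt{2\lambda}$. Karamata's Tauberian theorem for monotone densities [18, Sec. XIII.5], applied to $U(\lambda)/\lambda=\int_0^\infty e^{-\lambda s}F(s)\,ds$, proves Theorem 1. ∎

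## Appendix C: Currents on a chain

Define the potential by $V_0=0$ and $V_x-V_{x-1}=\ln\rho_x$, and let
$$D_{x,y}=\sum_{i=x}^ye^{V_i-V_x},\qquad D_x=D_{x,\infty}.$$
The *current* of a field $v$ is $J_x=v_xp_x-v_{x+1}q_{x+1}$. Direct substitution gives
$$J_x-J_{x-1}=v_x-(vQ)_x,\tag{C1}$$
$$v_xp_xe^{V_x}-v_yp_ye^{V_y}=\sum_{i=x}^{y-1}J_ie^{V_i}\qquad(x\le y).\tag{C2}$$
For $v=u$, Eq. (3) becomes $J_x-J_{x-1}=\lambda-\psi(u_x)\le\lambda$.

## Appendix D: Wirings with a prescribed exponent

**1. Construction.** Fix $z\ge1$. For $j\ge0$, let $\ell_j=\lceil(zj+\sqrt j)\ln2/\ln\beta\rceil$ and $\Lambda_j=\beta^{\ell_j}\asymp2^{zj+\sqrt j}$. A *valley of level $j$* consists of $\ell_j+1$ sites with $\rho=1/\beta$, followed by $\ell_j$ sites with $\rho=\beta$.

Concatenate valleys indexed by $i\in\mathbb Z$, where the level of valley $i$ is the 2-adic valuation of $i+\omega$ for a uniform 2-adic integer $\omega$. Level $j$ then recurs every $2^{j+1}$ valleys. The mean valley length is finite, so the usual length-biased choice of origin makes $(\rho_x)$ stationary and ergodic. Put $p_x=1/(1+\rho_x)$ and $q_x=1-p_x$.

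Within a valley, $V$ is largest at the last site, and this value drops by $\ln\beta$ from each valley to the next. Summing geometric series gives
$$\sum_{x\text{ in a valley of level }j}D_x\le C\Lambda_j.\tag{D1}$$

On $\mathbb Z^d$, take $d$ independent copies and set $w_{x+e_i,x}=p^{(i)}_{x_i}$ and $w_{x-e_i,x}=q^{(i)}_{x_i}$. This is a wiring with two coupling values in ratio $\beta$. Its kernel is $Q=d^{-1}\sum_iQ_i$, where $Q_i$ moves coordinate $i$ along chain $i$. We show that
$$U(\lambda)=\lambda^{(d+z)/(d+2z)+o(1)}.\tag{D2}$$
By (5), this gives $\tau=2-z/(d+2z)$, which covers (6) except for $3/2$. That value is attained by $\rho\equiv1/\beta$, for which $f\equiv1$.

**2. Lower bound.** Consider one chain. Its walk is transient to the right, so it reaches $-2^n$ with probability tending to zero. By the ergodic theorem, with probability tending to one, a complete valley of level $n$ lies in $(0,C2^n]$. By the gambler's ruin formula, an excursion from its bottom reaches its right end with probability at most $C/\Lambda_n$. The walk therefore passes this valley within $t$ steps with probability at most $Ct/\Lambda_n$.

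A union bound over the coordinates shows that Lemma 1 applies with $L\asymp2^n$ and $t\asymp\Lambda_n$. Taking $\lambda=1/(t^2L^d)$ and using that $U$ is monotone gives the lower bound in (D2).

**3. Upper bound.** Let $v_x$ be the conditional expectation of $u_{(x,0,\dots,0)}$ given the first chain. Under this expectation, the terms $u-uQ_i$ with $i\ne1$ vanish by stationarity. Hence $v-vQ_1\le d\lambda$, and the current of $v$ increases by at most $d\lambda$ per site.

Consider two successive valleys of level at least $n$. Let $b$ be the last site of the first, and let $b'$ be the last site before the second. Put $y=b-\ell_n$ and $y'=b'+\ell_n$, so that $e^{V_b-V_y}=e^{V_{b'}-V_{y'}}=\Lambda_n$. Between the two valleys lie $2^{n-j-1}$ valleys of each level $j<n$, so $y'-y\le C2^n$.

On $[y,b]$ the current is at least $J_b-d\lambda\ell_n$. Equation (C2) thus gives $J_b\le d\lambda\ell_n+v_y/\Lambda_n$. Applying (C2) again, between $x\in(b,b']$ and $y'$, yields
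$$v_x\le CD_x\big[\lambda2^n+(v_y+v_{y'})/\Lambda_n\big].\tag{D3}$$

Let $n'=n-\lceil n^{2/3}\rceil$, and call a site *shallow* if its valley has level below $n'$. By (D1), the sum of $D_x$ over the shallow sites in $(b,b']$ is at most $C\epsilon_n\Lambda_n$, where
$$\epsilon_n=\sum_{j<n'}2^{n-j}\Lambda_j/\Lambda_n\le Cn\,2^{\sqrt{n'}-\sqrt n}\longrightarrow0 .$$
The intervals $(b,b']$ occur with density at most $2^{-n}$, and each site serves at most once as $y$ and once as $y'$. Averaging (D3) along the chain therefore gives
$$\mathbb E[u_0;\ 0\text{ is shallow in chain }1]\le C\epsilon_n(\lambda\Lambda_n+U).$$

The same bound holds for each chain. The origin is shallow in none of them with probability at most $(Cn2^{-n'})^d$. On that event we use the Cauchy–Schwarz inequality and (4), obtaining
$$U\le\sqrt{2\lambda}\,(Cn2^{-n'})^{d/2}+C\epsilon_n(\lambda\Lambda_n+U).$$
For large $n$, the term $C\epsilon_nU$ can be absorbed on the left. At $\lambda=2^{-n(d+2z)}$ we get $U\le2^{-n(d+z)+o(n)}$. This proves (D2) and completes Theorem 2. ∎

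## Appendix E: Biased chains

If $\kappa>2$, then $\mathbb E\rho_0^2<1$, so $D_x/p_x$ is square-integrable. Its current is identically $1$. It is therefore invariant by (C1), and Theorem 1 applies.

Let $0<\kappa\le2$. We use the classical estimate $\mathbb P(D_0>t)\asymp t^{-\kappa}$ for $t\ge1$, which holds for lattice and non-lattice laws of $\ln\rho_0$ [19]. For large $n$, define
$$A=n^{1/\kappa},\qquad\hat D_x=\min(D_x,A),\qquad\mu_n=\mathbb E\hat D_0,\qquad b_n=n\,\mathbb E\hat D_0^2 .$$
Then $\mu_n$ is of order $n^{1/\kappa-1}$, $\ln n$ or $1$ for $\kappa<1$, $\kappa=1$ or $\kappa>1$, respectively. Also $b_n\asymp n^{2/\kappa}$ for $\kappa<2$, and $b_n\asymp n\ln n$ for $\kappa=2$. In every case $b_n\le Cn^2\mu_n^2$. By monotonicity of $U$ and (5), the four middle lines of Theorem 3 follow from
$$U\big(1/(nb_n)\big)\asymp\mu_n/b_n.\tag{E1}$$

**1. Two moment estimates.** Put $T=\sum_{x=1}^n\hat D_x$ and $Z=\sum_{y=-n}^0D_{y,0}^2$. These variables are independent, and we claim that
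$$\mathbb ET^2\le Cn^2\mu_n^2,\qquad\mathbb E[1/Z]\le C/b_n.\tag{E2}$$

Let $\sigma=\kappa/2\le1$, so that $\mathbb E\rho_0^\sigma<1$. For $x<y$,
$$\hat D_x\le\min(D_{x,y-1},A)+A^{1-\sigma}e^{\sigma(V_y-V_x)}D_y^\sigma .$$
Here $D_y$ is independent of $D_{x,y-1}$ and $V_y-V_x$, and the tail estimate gives $A^{1-\sigma}\mathbb E[D_0^\sigma\hat D_0]\le Cb_n/n$. Hence $\mathbb E[\hat D_x\hat D_y]\le\mu_n^2+C(\mathbb E\rho_0^\sigma)^{y-x}b_n/n$. Summation proves the first bound.

For the second, cut $(V_x)_{x\ge-n}$ at its weak descending ladder epochs. The excursions are i.i.d., and their lengths have exponential tails. Let $X_i\ge1$ be the exponential of twice the height of excursion $i$. Under the tilted step law $\rho^\kappa d\mathbb P$, the walk has positive drift and stays above its start with positive probability. Since overshoots are bounded, changing measure gives $\mathbb P(X_1>t)\ge ct^{-\kappa/2}$. For $\theta\le1/2$ it follows that
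$$1-\mathbb Ee^{-\theta X_1}\ge\begin{cases}c\,\theta^{\kappa/2},&\kappa<2,\\ c\,\theta\ln(1/\theta),&\kappa=2.\end{cases}$$
Outside an event of exponentially small probability, $N=\lceil cn\rceil$ excursions end before $0$, and then $Z\ge X_1+\dots+X_N$. Since always $Z\ge1$,
$$\mathbb E[1/Z]\le Ce^{-cn}+\int_0^\infty(\mathbb Ee^{-\theta X_1})^N d\theta\le C/b_n .$$

**2. Upper bound.** Let $\lambda=1/(nb_n)$. On $[-n,0]$ the current of $u$ is at least $J_0-\lambda n$. Equation (C2) gives $u_y\ge(J_0-\lambda n)D_{y,0}$ there, and thus
$$J_0\le\lambda n+G,\qquad G=\Big(Z^{-1}\sum_{y=-n}^0u_y^2\Big)^{1/2}.$$
For $1\le x\le n$, applying (C2) between $x$ and $x+n$ and using $u\le1$ yields
$$u_xp_x\le(G+3\lambda n)D_x+\min(1,e^{V_{x+n}-V_x}).$$
The last term has mean at most $(\mathbb E\rho_0^\sigma)^n$. By Cauchy–Schwarz, (4) and (E2),
$$\mathbb E[GT]\le\big(2\lambda(n+1)\,\mathbb E[1/Z]\,\mathbb ET^2\big)^{1/2}\le Cn\mu_n/b_n .$$
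Summing over the sites with $D_x\le A$ therefore gives $\mathbb E[u_0;D_0\le A]\le C\mu_n/b_n$. The remaining sites contribute
$$\mathbb E[u_0;D_0>A]\le\sqrt{2\lambda\,\mathbb P(D_0>A)}\le\frac{C}{n\sqrt{b_n}}\le C\mu_n/b_n .$$

**3. Lower bound.** Let $\lambda=\delta/(nb_n)$ with $0<\delta<1$. Delete all spikes outside $I=\{1,\dots,4n\}$, together with their descendants. The resulting field $\tilde u\le u$ vanishes outside $I$ and solves (3) on $I$. Its current satisfies $\tilde J_0\le0$ and $\tilde J_x\le\tilde J_0+\lambda x$ on $I$. By (C2),
$$\tilde u_xp_x=\sum_{i=x}^{4n}\tilde J_ie^{V_i-V_x}\qquad(0\le x\le4n).\tag{E3}$$
This gives $\tilde u_x\le C\lambda nD_x$. At $x=0$ it gives $\tilde J_0\ge-\lambda Y$, where $Y=\sum_{i\ge0}ie^{V_i}$ is almost surely finite.

For a large constant $K$, the following conditions hold together with probability bounded away from zero:
$$\sum_{x=2n+1}^{3n}D_{x,4n}\ge n\mu_n/4,\qquad\sum_{x\in I}D_x^2\le Kb_n,\qquad Y\le n/2 .$$
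Indeed, the first has probability at least $c$ by (E2) and the Paley–Zygmund inequality, because replacing $D_{x,4n}$ by $D_x$ changes the sum by a term whose $\sigma$-th moment tends to zero. The second fails with probability at most $CK_1^{-\kappa}+4K_1^2/K$ for any $K_1\ge1$, by truncation at $K_1A$ and Markov's inequality. The third has probability tending to one.

On this event, $\sum_I\psi(\tilde u_x)\le CK\delta\lambda n\le\lambda n/2$ for small fixed $\delta$. Then (C1) gives $\tilde J_x\ge\lambda n$ for $2n\le x\le4n$, and (E3) gives $\sum_I\tilde u_x\ge\lambda n^2\mu_n/4$. Taking expectations, we obtain $U(1/(nb_n))\ge U(\lambda)\ge c\mu_n/b_n$. This proves (E1). ∎

## Appendix F: Unbiased chains

Now $V$ is a centered, nondegenerate random walk with bounded steps. Put $H=\ln(1/\lambda)$. By (5), it suffices to show $U(\lambda)\asymp\sqrt\lambda/H$.

Equation (C2) and $0\le u\le1$ show that barriers block the current. If $V_y-V_x\ge H$ for some $x<y$ (a *rise*), then $J_i\le\lambda$ for some $i\in[x,y]$. If $V_x-V_y\ge H$ (a *fall*), then $J_i\ge-\lambda$ for some $i\in[x,y]$.

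**1. Lower bound.** Let $n=\lceil H^2\rceil$. By the central limit theorem, with probability at least $c$ there is a fall in $[-2n,-n]$ and a rise in $[n,2n]$. Summing (C1) between the two resulting sites gives $\sum_{|x|\le2n}\psi(u_x)\ge(2n-2)\lambda$. Hence
$$\sum_{|x|\le2n}u_x\ge\Big(\sum_{|x|\le2n}u_x^2\Big)^{1/2}\ge c\sqrt{\lambda n},$$
and $U\ge c\sqrt\lambda/H$.

**2. Upper bound.** Let $W(x)$ be the maximal interval around $x$ on which $V\le V_x+H/4$, and let $y(x)$ be the leftmost minimizer of $V$ on it. Put $n=\lceil H^6\rceil$. Call $x$ *good* if $W(x)\subset[x-n,x+n]$, there is a rise in $[x-2n,x-n]$, and there is a fall in $[x+n,x+2n]$.

A site is bad with probability at most $CH/\sqrt n+Ce^{-cn/H^2}\le C/H^2$. Here we use the standard bound for a centered walk to stay below a level, and the central limit theorem on disjoint blocks of length $\lceil H^2\rceil$. By (4), bad sites contribute at most $C\sqrt\lambda/H$ to $U$.

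If $x$ is good, the two barriers and $J_i-J_{i-1}\le\lambda$ imply $|J|\le(3n+1)\lambda$ on $W(x)$. Then (C2) gives
$$u_xp_x\le u_{y(x)}e^{V_{y(x)}-V_x}+Cn^2\lambda^{3/4}.$$
The last term is negligible. By translation invariance, the mean of the first term equals $\mathbb E[u_0M]$, where $M=\sum_{x:\,y(x)=0}e^{-V_x}$. In view of (4), it remains to prove $\mathbb EM^2\le C/H^2$.

Let $T_\pm$ be the first time at which $(V_{\pm i})_{i\ge0}$ is negative. Let $E_\pm$ be the event that it exceeds $H/4$ before then, and put $\Sigma_\pm=\sum_{0\le i<T_\pm}e^{-V_{\pm i}}\ge1$. If $y(x)=0$, then $V\ge0$ on $W(x)$, and $V>H/4$ at both sites adjacent to $W(x)$. Therefore
$$M\le\mathbf 1_{E_+}\Sigma_+\,\mathbf 1_{E_-}\Sigma_- .$$
The two sides are independent, so it suffices to show $\mathbb E[\Sigma_\pm^2;E_\pm]\le C/H$. We treat the right side; the left is identical.

We use two gambler's ruin estimates, valid for any starting height $v\ge0$. First, $E_+$ has probability at most $C(1+v)/H$. Second, the expected number of visits to $[j,j+1)$ before $T_+$ is at most $C(1+j)$. The second estimate implies
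$$\sup_{v\ge0}\ \mathbb E_v\sum_{i<T_+}(1+V_i)e^{-V_i}\le C,\tag{F1}$$
and the Markov property then gives $\sup_v\mathbb E_v\Sigma_+^2\le C$.

Split $\Sigma_+=\Sigma'+\Sigma''$ at the first passage above $H/4$. The later part satisfies $\mathbb E[\Sigma''^2;E_+]\le C\,\mathbb P(E_+)\le C/H$. For the earlier part, the Markov property at the later of two summation times gives
$$\mathbb E[\Sigma'^2;E_+]\le\frac CH\,\mathbb E\sum_{i\le j<T_+}e^{-V_i}(1+V_j)e^{-V_j}\le\frac CH,$$
where we applied (F1) twice. This completes the proof of Theorem 3. ∎
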